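\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\Hh}{\mathbb H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Identifiability of partially observed polynomial systems of ordinary differential equations with generic self-regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency theorems for partially observed ordinary differential equations usually assume that the unmeasured part of the system has a known form and is identifiable. We show that it is determined by the measured part for systems $x_i'=\lambda_ix_i+\gamma_ix_i^k+f_i(x)$, $k\ge2$, of any dimension. Here $f$ is any fixed polynomial map of degree at most $k$, and $(\lambda,\gamma)$ lies outside a null set. We assume that every unmeasured component has a directed path to a measured one, that no component of the solution is constant and, if $k\ge3$, that $f$ has no root-of-unity symmetry in the unmeasured components. Then no polynomial system of lower dimension reproduces the measured components. Any system of the same dimension and of degree at most $2k-2$ that reproduces them differs from the true one by an affine change of the unmeasured variables. In particular, a strongly connected Lotka--Volterra community with generic growth and self-limitation rates is, up to labels and units, the unique smallest community that reproduces any one of its species along a positive non-equilibrium trajectory. As an application, the direct integral estimator consistently recovers the dimension and the equations, up to these changes, from a finite list of compact candidate models that contains the truth.
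\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a process described by the system of ordinary differential equations (ODEs)
\begin{equation}\label{eq:ode}
x'(t)=F(x(t)),\quad t\in[0,T],\qquad x(0)=\xi\in\R^d,
\end{equation}
where $T>0$. Write $x=(m,u)$, where $m$ consists of the first $r$ components and $1\le r<d$. Only $m$ is measured, through
\begin{equation}\label{eq:obs}
Y_j(t_i)=x_j(t_i)+\epsilon_{j,i},\qquad i=1,\dots,n,\quad j=1,\dots,r.
\end{equation}
If $F(x)=g(x)\theta$ for a known matrix function $g$, the direct integral estimator of \cite{D} takes an estimator $\wh m_n$ of $m$, puts $\wh x_u=(\wh m_n,u)$, and minimises
\begin{equation}\label{eq:crit}
M_n(u,\theta,\xi)=\int_0^T\Big\|\wh x_u(t)-\xi-\int_0^tg(\wh x_u(s))\,ds\;\theta\Big\|^2dt
\end{equation}
over $\theta$, $\xi$ and a sieve of functions $u$. Vuja\v ci\'c and Dattner \cite{VD} study its consistency. They take $d$ and $g$ as known, and they assume that $m$ determines $(\theta,\xi)$. A similar identifiability assumption underlies the theory of generalised profiling \cite{QZ}.

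For fully observed systems this assumption amounts to the invertibility of a Gram matrix \cite{DK}. For partially observed systems it is the heart of the problem. It can be tested by symbolic computation for one model at a time \cite{HOPY,DPR}. However, such a test does not cover systems of all dimensions. Nor does it say whether a different model, with fewer unmeasured components or with other interactions, fits the data equally well.

The aim of this paper is to answer these questions for the systems
\begin{equation}\label{eq:model}
F_i(x)=\lambda_ix_i+\gamma_ix_i^k+f_i(x),\qquad i=1,\dots,d,
\end{equation}
where $k\ge2$ and $f$ is a real polynomial map of degree at most $k$. We call the first two terms the self-regulation of $x_i$, and $f$ the interaction. The class includes Lotka--Volterra communities with self-limitation, logistic populations coupled by dispersal, networks of cubic bistable units, and the full polynomial model of degree $k$. The \emph{graph} of the system has an edge $j\to i$ if $j\ne i$ and $f_i$ depends on $x_j$. We show that for almost every self-regulation, under the conditions of Section~\ref{sec:results}, the function $m$ determines the dimension, the equations and the unmeasured trajectories, up to an affine change of $u$. The interaction and the initial value need not be generic, and the competing system may have arbitrary coefficients.

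The closest earlier results are of three kinds. First, under suitable minimality conditions, two systems with the same output are related by a diffeomorphism \cite{Su} or by a birational map \cite{NS}. Such maps may change the form of the equations completely. Vajda and Rabitz \cite{VR} and Peeters and Hanzon \cite{PH} give conditions under which the map is linear, for homogeneous systems with inputs. Second, when the equations are known, the state can generically be reconstructed from few measured components \cite{Ta,Jo}. For linear networks with free diagonal coefficients, the exact condition is that every node has a path to a measured node \cite{Lin}. Liu, Slotine and Barab\'asi \cite{LSB} use this necessary condition for nonlinear networks and find it sufficient in many examples. In our setting it suffices even when the equations are unknown. Third, a polynomial vector field of degree at least two with \emph{all} coefficients generic has no proper invariant algebraic sets of positive dimension; see \cite{LS,CP} and \cite[Section 5.2]{Ja}. We need, and prove, a version of this fact in which only the $2d$ coefficients $\lambda_i,\gamma_i$ are generic. We know of no earlier global identifiability theorem for partially observed deterministic Lotka--Volterra systems with an arbitrary number of species and an unknown graph.

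Some notation is needed. We regard $F$ as a vector field on $\C^d$, with Jacobian matrix $F'$, homogeneous part $F^{[k]}$ of degree $k$, and derivation $D=\sum_iF_i\partial_i$. An equilibrium is a zero of $F$ in $\C^d$. An algebraic set is \emph{invariant} if its ideal is stable under $D$. Equivalently, solutions that start in it stay in it, also in complex time. We put $E_i(x)=\lambda_ix_i+\gamma_ix_i^k$ and $x_A=(x_i)_{i\in A}$. Finally, $\K$ is the algebraic closure in $\C$ of the field generated by the coefficients of $f$. It is countable.

The proof rests on the following conditions, all of which will be verified.
\begin{itemize}
\item[{\bf C1}] The only zero of $F^{[k]}$ in $\C^d$ is the origin.
\item[{\bf C2}] At every equilibrium $p$, the $d$ eigenvalues of $F'(p)$ are linearly independent over $\Q$.
\item[{\bf C3}] Every nonempty invariant algebraic set contains an equilibrium.
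\item[{\bf C4}] There is an equilibrium $p$ such that no other equilibrium has the same first $r$ coordinates, and no eigenvector of $F'(p)$ has its first $r$ coordinates all zero.
\item[{\bf C5}] If $k=2$, there is no map $\varphi(\tau,s)=c(s)/\tau+h(\tau,s)$, with $c$ and $h$ holomorphic near the origin of $\C\times\C^{d-1}$, such that $\partial_\tau\varphi=F(\varphi)$, $\det\varphi'\not\equiv0$, $c\not\equiv0$ and $c_1=\dots=c_r=0$.
\end{itemize}

Section~\ref{sec:results} states the results and Section~\ref{sec:proofs} proves them. The Appendix collects the algebraic tools.

\section{Results}\label{sec:results}

We work with the model \eqref{eq:ode}, \eqref{eq:model} under the following assumptions.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[a)] (Generic self-regulation) The numbers $\lambda_1,\dots,\lambda_d,\gamma_1,\dots,\gamma_d$ are algebraically independent over $\K$.
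\item[b)] (Reachability) From every $j>r$ there is a directed path to some $i\le r$.
\item[c)] (No hidden symmetry) If $Z$ is a complex diagonal matrix with $Z^{k-1}=I$, $Z_{ii}=1$ for $i\le r$, and $f(Zx)\equiv Zf(x)$, then $Z=I$.
\item[d)] (Motion) The solution exists on $[0,T]$ and none of its components is constant.
\end{itemize}
\end{assumption}

For each $f$, part a) fails only on a Lebesgue null set of $(\lambda,\gamma)\in\R^{2d}$, and this set does not depend on $\xi$. Hence a) holds for almost every $\theta$ in any model $g(x)\theta$ of the form \eqref{eq:model} in which the $\lambda_i$ and $\gamma_i$ are separate free parameters. Part c) is automatic for $k=2$. Part d) allows initial values on a periodic orbit or on an attractor of measure zero.

Let $\wt x$ solve $\wt x'=\wt F(\wt x)$ in $\R^d$. We call $(\wt F,\wt x)$ \emph{equivalent} to $(F,x)$ if there is an invertible real affine map $\varphi$, leaving the first $r$ coordinates unchanged, such that $x(t)=\varphi(\wt x(t))$ and $F\circ\varphi=\varphi'\wt F$. Equivalent systems produce the same data. The main result is a converse.

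\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold. Let $\wt F$ be any real polynomial vector field on $\R^{\wt d}$ of degree at most $\wt k$. Let $\wt x$ be a solution of $\wt x'=\wt F(\wt x)$ on $[0,T]$ whose first $r$ components equal $m$. Then:
\begin{itemize}
\item[(i)] $\wt d\ge d$.
\item[(ii)] If $\wt d=d$, then $x(t)=\varphi(\wt x(t))$ for a real polynomial map $\varphi$ with
\[1\le\deg\varphi\le(\wt k-1)/(k-1).\]
\item[(iii)] If $\wt d=d$ and $\wt k\le2k-2$, in particular if $\wt k=k$, then $(\wt F,\wt x)$ is equivalent to $(F,x)$.
\end{itemize}
\end{theorem}

\begin{remark}
Reachability is necessary for (i), because components with no path to a measured one can be deleted. Part c) cannot be dropped: in the system
\[x_1'=\lambda_1x_1+\gamma_1x_1^3+x_2^2,\qquad x_2'=\lambda_2x_2+\gamma_2x_2^3,\]
replacing $x_2$ by $x_2^2$ gives another cubic system. The terms $\gamma_ix_i^k$ cannot be dropped either: in the system
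\[x_1'=\lambda_1x_1+\gamma_1x_1^2+x_2,\qquad x_2'=\lambda_2x_2+x_1,\]
replacing $x_2$ by $x_2+\gamma_1x_1^2$ gives another quadratic system. Models without these terms, such as the SIR and Lorenz systems, are not covered. Finally, the bound $2k-2$ is sharp for $k=2$. Indeed, replacing a positive unmeasured species in \eqref{eq:lv} below by its square root gives a cubic system.
\end{remark}

The next theorem is the reason why no genericity of $\xi$ is needed.

\begin{theorem}\label{th:inv}
Under Assumption~\ref{ass} a), every irreducible invariant algebraic subset of $\C^d$ has the form $\{x:x_A=p_A\}$ for some $A\subset\{1,\dots,d\}$ and some constants $p_A$. If d) also holds, the functions $x_1(\cdot),\dots,x_d(\cdot)$ are algebraically independent over $\C$.
\end{theorem}

Within a structured class, few affine changes remain. Consider the Lotka--Volterra system
\begin{equation}\label{eq:lv}
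x_i'=x_i\Big(b_i+\sum_{j=1}^da_{ij}x_j\Big),\qquad i=1,\dots,d.
\end{equation}
Here $k=2$, $\lambda_i=b_i$ and $\gamma_i=a_{ii}$. The coefficients $a_{ij}$, $i\ne j$, are arbitrary real numbers.

\begin{theorem}\label{th:lv}
Let \eqref{eq:lv} satisfy Assumption~\ref{ass} a).
\begin{itemize}
\item[(i)] If the graph is strongly connected, then b) holds already for $r=1$, and d) holds for every positive solution on $[0,T]$ that is not an equilibrium.
\item[(ii)] Assume b) and d). Suppose that a Lotka--Volterra system with at most $d$ species has a solution $\wt x$ on $[0,T]$ whose first $r$ components equal $m$. Then it has $d$ species. After relabelling its unmeasured species, it has the same graph, and for each $j>r$ there is $c_j\neq0$ such that
\[\wt x_j=c_jx_j\qquad\text{or}\qquad\wt x_j=c_j(x_j+b_j/a_{jj}).\]
The second case is possible only if no edge enters $j$. If it does not occur, then $\wt b_i=b_i$ and $\wt a_{ij}=a_{ij}/c_j$ for all $i,j$, where $c_j=1$ for $j\le r$.
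\item[(iii)] Assume b) and d), and fix the units by holding $\xi_{r+1},\dots,\xi_d$ fixed. Then the derivatives of $m(\cdot)$ with respect to all $d+d^2+r$ parameters $b_i$, $a_{ij}$, $\xi_1,\dots,\xi_r$ are linearly independent on $[0,T]$.
\end{itemize}
\end{theorem}

Thus a single species determines a strongly connected community. The second case in (ii) is a real ambiguity: if no edge enters $j$, then $w=x_j+b_j/a_{jj}$ satisfies $w'=w(-b_j+a_{jj}w)$. Part (iii) says that, for independent Gaussian errors and uniform sampling, the Fisher information is nonsingular even though the zero coefficients are treated as unknown. We give no lower bound on its smallest eigenvalue, which may be very small when many species are unmeasured.

We turn to estimation when neither $d$ nor $g$ is known. Take candidate models $g_\ell(x)\theta$, $\ell=1,\dots,L$, of dimensions $r\le d_1\le\dots\le d_L$, with polynomial entries of degree at most $2k-2$. For each $\ell$, fix nonempty compact sets $\Theta_\ell$ and $\Xi_\ell$ of parameters and initial values, a compact set $\Uc_\ell\subset C([0,T],\R^{d_\ell-r})$, and nonempty closed sieves $\Uc_{\ell,n}\subset\Uc_\ell$. Let $M_{\ell,n}$ be the criterion \eqref{eq:crit} with $g=g_\ell$, to be minimised over $\Uc_{\ell,n}\times\Theta_\ell\times\Xi_\ell$. Unlike \cite{VD}, we constrain $(\theta,\xi)$ in this minimisation.

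Given $\delta_n>0$, let $\wh\ell$ be the first index whose minimum is at most $\delta_n^2$, or $L$ if there is none. Let $(\wh u_n,\wh\theta_n,\wh\xi_n)$ be a minimiser for that index. Let $\Ec_\ell$ be the set of triples in $\Uc_\ell\times\Theta_\ell\times\Xi_\ell$ that describe a system and solution equivalent to $(F,x)$. The distance to the empty set is infinite, and outer probability is used where needed.

\begin{theorem}\label{th:cons}
Let Assumption~\ref{ass} hold, let $\delta_n\to0$, and let $\|\wh m_n-m\|_\infty=o_P(\delta_n)$. Suppose that some $\Ec_{\ell^*}$ contains a triple $(u^*,\theta^*,\xi^*)$ with $\operatorname{dist}(u^*,\Uc_{\ell^*,n})=o(\delta_n)$. Then
\[
P(d_{\wh\ell}\ne d)\to0,\qquad\operatorname{dist}\big((\wh u_n,\wh\theta_n,\wh\xi_n),\Ec_{\wh\ell}\big)\stackrel{P}{\to}0 .
\]
Suppose in addition that the true system is \eqref{eq:lv} and that the candidates are Lotka--Volterra models specified by graphs, ordered by number of species and then by number of edges. If $\ell^*$ has the true graph, then with probability tending to one so does $\wh\ell$, up to relabelling of the unmeasured species.
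\end{theorem}

For example, $\delta_n=1/\log n$ works whenever the smoother and the sieves converge at a polynomial rate.

\section{Proofs}\label{sec:proofs}

We begin by showing that the state is a rational function of the derivatives of $m$.

\begin{lemma}\label{lem:field}
Assume {\rm C1}, {\rm C2} and {\rm C4}. Among the polynomials $D^nx_j$, $j\le r$, $n\ge0$, there are $y_1,\dots,y_d$ with $\det y'\not\equiv0$. The field $\Lc$ generated over $\C$ by all these polynomials is $\C(x)=\C(x_1,\dots,x_d)$.
\end{lemma}

\begin{proof}
Let $p$ be as in C4. The gradient of $D^nx_j$ at $p$ is the $j$th row of $F'(p)^n$. The common kernel of these gradients is stable under $F'(p)$, and the first $r$ coordinates vanish on it. By C4 it contains no eigenvector, so it is zero. We can therefore choose $y$ with $y'(p)$ invertible. In particular $\C(x)$ is a finite extension of $\Lc$.

Regard $\C(x)$ as a subfield of the field $\Hh$ attached to $p$ in Lemma~\ref{lem:hahn}. By part (iii) of that lemma, it suffices to show that an embedding $\sigma:\C(x)\to\Hh$ which fixes $\Lc$ and commutes with $D$ is the identity. Put $\bar x=\sigma(x)$, so that $D\bar x=F(\bar x)$. If $\nu(\bar x)<0$, Lemma~\ref{lem:val} gives
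\[k\nu(\bar x)=\nu(D\bar x)\ge\nu(\bar x),\]
which is impossible. So $\nu(\bar x)\ge0$. Let $q\in\C^d$ be the constant term of $\bar x$. Since $D\bar x$ has no constant term, $F(q)=0$. Since $\bar x_j=x_j$ for $j\le r$, condition C4 gives $q=p$.

Finally, $0=y(\bar x)-y(x)=N(\bar x,x)(\bar x-x)$ for a polynomial matrix $N$ with $N(p,p)=y'(p)$. The determinant of $N(\bar x,x)$ has a nonzero constant term. Hence $\bar x=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use C1--C5, which are verified in Lemmas~\ref{lem:12}--\ref{lem:5}, and Theorem~\ref{th:inv}, which is proved after them.

(i) We work in the field of fractions of the complex-valued analytic functions on $[0,T]$. By Theorem~\ref{th:inv}, evaluation along $x(\cdot)$ embeds $\C(x)$ in this field, and $D$ becomes $d/dt$. By Lemma~\ref{lem:field}, the image is generated by $m$ and its derivatives. These are polynomials in $\wt x(\cdot)$, so
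\[\C(x(\cdot))\subset\C(\wt x(\cdot)).\]
Comparing transcendence degrees gives $d\le\wt d$.

(ii) If $\wt d=d$, the components of $\wt x(\cdot)$ are algebraically independent. Hence $x(\cdot)=\varphi(\wt x(\cdot))$ for a unique rational map $\varphi$. By uniqueness, $\varphi$ is real and leaves the first $r$ coordinates unchanged. Its components are algebraically independent, so $\det\varphi'\not\equiv0$. With $\wt D=\sum_i\wt F_i\partial_i$ we have the identity of rational maps
\begin{equation}\label{eq:conj}
\wt D\varphi=F(\varphi).
\end{equation}

Suppose that an irreducible polynomial $Q$ divides a denominator of $\varphi$. Let $e\ge1$ be the largest order of a pole of a component along $Q=0$. By Lemma~\ref{lem:val}, some component of $F(\varphi)$ has a pole of order $ke$. The left side of \eqref{eq:conj} has poles of order at most $e+1$, and at most $e$ if $Q$ divides $\wt DQ$. Therefore $k=2$, $e=1$, and $Q$ does not divide $\wt DQ$.

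Choose a point of $\{Q=0\}$ where $\wt DQ\ne0$ and no other irreducible factor of a denominator vanishes. At this point the hypersurface is smooth and transversal to $\wt F$. The flow of $\wt F$ gives holomorphic coordinates $(\tau,s)$ in which $\wt D=\partial_\tau$ and the hypersurface is $\tau=0$. In these coordinates $\varphi$ is a map of the kind excluded by C5. So $\varphi$ has no denominators and is a nonconstant polynomial map.

Now apply Lemma~\ref{lem:val} to the valuation $-\deg$. Equation \eqref{eq:conj} gives $k\deg\varphi\le\deg\varphi+\wt k-1$, as claimed.

(iii) Here $\deg\varphi<2$. So $\varphi$ is affine, and it is invertible because $\det\varphi'\ne0$. Equation \eqref{eq:conj} completes the proof.
\end{proof}

The next two lemmas hold for every $d\ge1$ and every $f$, including $f=0$. They use the weakly coupled field $F^\eps=E+\eps f$, by which Lemma~\ref{lem:transfer} allows us to replace $F$. We write $\Omega=\bigcup_{N\geq 1}\C((\eps^{1/N}))$ for the field of Puiseux series.

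\begin{lemma}\label{lem:12}
Under Assumption~\ref{ass} a), conditions {\rm C1} and {\rm C2} hold, and some equilibrium has no zero coordinate. All equilibria of $F^\eps$ in $\Omega^d$ lie in $\C[[\eps]]^d$.
\end{lemma}

\begin{proof}
We work over $\Omega$. Let $y\in\Omega^d$ be nonzero, and let $y_i$ be a coordinate of least order in $\eps$. Then $\gamma_iy_i^k$ has lower order than $\eps f_i^{[k]}(y)$, which proves C1. If the order of $y_i$ is negative, $\gamma_iy_i^k$ has lower order than every other term of $F_i^\eps(y)$. So each equilibrium has nonnegative order and reduces at $\eps=0$ to an equilibrium $p^0$ of $E$.

For each $i$, either $p_i^0=0$ or $(p_i^0)^{k-1}=-\lambda_i/\gamma_i$. The matrix $E'(p^0)$ is diagonal, with entries
\begin{equation}\label{eq:mu}
\mu_i^0=\lambda_i\ \text{ if }p_i^0=0,\qquad\mu_i^0=(1-k)\lambda_i\ \text{ if }p_i^0\ne0.
\end{equation}
By the formal implicit function theorem, each $p^0$ is the reduction of exactly one equilibrium, and this equilibrium lies in $\C[[\eps]]^d$. Its eigenvalues lie in $\C[[\eps]]$ and reduce to the distinct numbers \eqref{eq:mu}. These are linearly independent over $\Q$, which gives C2. Choosing $p^0$ with no zero coordinate gives the remaining claim.
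\end{proof}

\begin{lemma}\label{lem:3}
Under Assumption~\ref{ass} a), condition {\rm C3} holds.
\end{lemma}

\begin{proof}
Suppose that it fails. By Lemma~\ref{lem:transfer} we may take all $\lambda_i>0$. The same lemma gives numbers $\eps_n\to0$ and nonempty algebraic sets $W_n\subset\C^d$ that are invariant for $F^{\eps_n}$ and contain none of its equilibria.

We first describe the uncoupled flows. For the field $E$ and $x_i(0)\ne0$, the function $w=x_i^{1-k}$ solves $w'=(1-k)(\lambda_iw+\gamma_i)$. It is entire and has isolated zeros, and it tends to $-\gamma_i/\lambda_i$ as $\operatorname{Re}t\to\infty$. Choose a ray from $0$ in the half-plane $\operatorname{Re}t>0$ that avoids the zeros of these functions for all $i$. Along it the solution exists and converges to an equilibrium of $E$ with the same support as $x(0)$. For the field $E^{[k]}$ we have $w'=(1-k)\gamma_i$, so every solution tends to $0$ along a suitable ray.

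Let $\rho_n$ be the least norm of a point of $W_n$. Suppose $\rho_n\to\infty$ along a subsequence. The set $W_n/\rho_n$ has least norm one. It is invariant for $\rho_n^{-k}F^{\eps_n}(\rho_n\,\cdot)$, which converges locally uniformly to $E^{[k]}$. Take a convergent subsequence of unit vectors in these sets and follow the ray just described for its limit. By continuous dependence, $W_n/\rho_n$ contains a point of norm less than one for some $n$. This is a contradiction, so $(\rho_n)$ is bounded.

Let $W_\infty$ be the set of all subsequential limits of sequences $y_n\in W_n$. It is nonempty, closed, and stable under the flow of $E$ along rays. So with each of its points it contains an equilibrium of $E$ with the same support. Choose such an equilibrium $p\in W_\infty$ with the largest possible support. Passing to a subsequence, take $y_n\in W_n$ with $y_n\to p$. Let $p_n\to p$ be the equilibrium of $F^{\eps_n}$ given by the implicit function theorem, and put
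\[
V_n(x)=\sum_{i:\,p_i=0}|x_i-p_{n,i}|^2-\sum_{i:\,p_i\ne0}|x_i-p_{n,i}|^2 .
\]
The signs in $V_n$ are those of the eigenvalues \eqref{eq:mu} at $p$. Put $c=\min_i|\mu_i^0|$. Choose a small closed ball $\mathcal B$ centred at $p$ on which $x_i\ne0$ whenever $p_i\neq0$, and on which
\[\|F^{\eps_n}(x)-E'(p)(x-p_n)\|\le\tfrac c2\|x-p_n\|\]
for large $n$. Along the real-time flow of $F^{\eps_n}$ in $\mathcal B$ we then have $dV_n/dt\ge c\|x-p_n\|^2$.

Since $p_n\notin W_n$, this lower bound is bounded away from zero on $W_n$. So the solution from $y_n$ reaches a point $y_n^*\in W_n\cap\partial\mathcal B$, and $V_n(y_n^*)\ge V_n(y_n)\to0$. A subsequential limit $y^*\in W_\infty\cap\partial\mathcal B$ satisfies
\[\sum_{i:\,p_i=0}|y_i^*|^2\ge\sum_{i:\,p_i\ne0}|y_i^*-p_i|^2.\]
As $y^*\ne p$, the left side is positive. So $y^*$ has strictly larger support than $p$, a contradiction.
\end{proof}

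The statement about eigenvectors in the next lemma is a form of Lin's theorem \cite{Lin}.

\begin{lemma}\label{lem:4}
Under Assumption~\ref{ass} a)--c), condition {\rm C4} holds.
\end{lemma}

\begin{proof}
Let $p$ be an equilibrium with no zero coordinate. Then $\lambda_i=-\gamma_ip_i^{k-1}-f_i(p)/p_i$. By a), the $2d$ numbers $(p,\gamma)$ are therefore algebraically independent over $\K$.

Let $q$ be an equilibrium with $q_i=p_i$ for $i\le r$. Let $A$ be the set of $i$ such that $q_i=\zeta_ip_i$ with $\zeta_i^{k-1}=1$. Let $S$ be the set of $i\notin A$ with $q_i\ne0$. All coordinates of $q$ lie in $\K(p,q_S)$. For $i\in S$,
\[\gamma_i(q_i^{k-1}-p_i^{k-1})=f_i(p)/p_i-f_i(q)/q_i,\]
so $\gamma_i\in\K(p,q_S)$. Counting transcendence degrees shows that $(p,q_S)$ is algebraically independent over $\K$. For $i\in A$,
\[0=F_i(q)-\zeta_iF_i(p)=f_i(q)-\zeta_if_i(p),\]
and this must be a polynomial identity in $(p,q_S)$. The term $f_i(q)$ involves no $p_j$ with $j\notin A$. Hence $f_i$ depends only on $x_A$, and no edge enters $A$ from outside. Since $A$ contains $1,\dots,r$, part b) shows that $A$ contains every index. The identities now read $f(Zx)\equiv Zf(x)$ with $Z=\operatorname{diag}(\zeta_i)$. By c), $q=p$.

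Next let $F'(p)v=\mu v$, where the support $S$ of $v$ is nonempty and contains no $i\le r$. Scale $v$ so that one entry is $1$. The off-diagonal entries of $F'(p)$ lie in $\K(p)$, and its $i$th diagonal entry lies in $(k-1)\gamma_ip_i^{k-1}+\K(p)$. The rows $i\in S$ thus give $\gamma_i\in\K(p,\mu,v_S)$. So $\mu$ and the other $|S|-1$ entries of $v_S$ are algebraically independent over $\K(p)$. In particular, the entries of $v_S$ are linearly independent over $\K(p)$. By b) there is an edge $j\to i$ with $j\in S$ and $i\notin S$. Row $i$ gives $\sum_{l\in S}\partial_lf_i(p)v_l=0$, where $\partial_jf_i(p)\ne0$. This is a contradiction.
\end{proof}

The next proof is a variant of Kovalevskaya's test for Laurent series solutions; see \cite{Go}.

\begin{lemma}\label{lem:5}
Under Assumption~\ref{ass} a) and b), condition {\rm C5} holds.
\end{lemma}

\begin{proof}
Suppose that such a map $\varphi$ exists, and put $J=\det\varphi'$. Restrict $s$ to an open set on which each $c_i$ is identically zero or nowhere zero. Let $S\ne\emptyset$ be the set of indices of the second kind, and fix $s$ with $J(\cdot,s)\not\equiv0$. The terms of order $\tau^{-2}$ in $\partial_\tau\varphi=F(\varphi)$ give
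\[\gamma_ic_i=-1-f_i^{[2]}(c)/c_i,\qquad i\in S.\]
By a), the numbers $c_S$ are algebraically independent over $\K$.

Liouville's formula gives $\partial_\tau J=(\operatorname{div}F)(\varphi)\,J$. Taking residues, the order of $J(\cdot,s)$ at $\tau=0$ equals
\[
\operatorname{div}F^{[2]}(c)=-2|S|+R(c_S),\qquad R(c_S)=\operatorname{div}f^{[2]}(c)-2\sum_{i\in S}f_i^{[2]}(c)/c_i .
\]
The rational function $R$ has coefficients in $\K$ and takes an integer value at $c_S$. So it is constant. It is also homogeneous of degree one, so it is zero. Thus $J(\cdot,s)$ has order $-2|S|$.

On the other hand, $\varphi'$ becomes holomorphic if we multiply the rows in $S$ by $\tau$ and then multiply the column $\partial_\tau\varphi$ by $\tau$. So the order of $J(\cdot,s)$ is at least $-|S|-1$. It follows that $S=\{j\}$ is a single index and that $\tau^2J$ is nonzero at $(0,s)$. Let $B$ be the set of the other indices. The value of $\tau^2J$ at $(0,s)$ is $\pm c_j\det\partial_s\varphi_B(0,s)$. Hence the image of $s\mapsto\varphi_B(0,s)$ contains an open subset of $\C^{d-1}$.

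Since $j>r$, there is an edge $j\to i$. As a polynomial in $x_j$, $F_i$ has positive degree and a nonzero leading coefficient $P(x_B)$. Choose $s'$ with $P(\varphi_B(0,s'))\ne0$. Then $F_i(\varphi(\cdot,s'))$ has a pole at $\tau=0$. But it equals $\partial_\tau\varphi_i$, which is holomorphic.
\end{proof}

As in \cite{LS,CP}, we study an invariant set near a nonresonant equilibrium that it contains. Those arguments vary all coefficients of the field. Here we expand in the coupling $\eps$ instead.

\begin{proof}[Proof of Theorem~\ref{th:inv}]
By Lemma~\ref{lem:transfer} we may consider an irreducible set $W\subset\Omega^d$, invariant for $F^\eps$, of dimension $e$. The cases $e=0$ and $e=d$ are trivial, so let $0<e<d$. By Lemmas~\ref{lem:12} and~\ref{lem:3}, $W$ contains an equilibrium $p\in\C[[\eps]]^d$. Let $p^0$ be its reduction, and let $z$ be the coordinates of Lemma~\ref{lem:lin} over $\C[[\eps]]$.

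\emph{Step 1: $W$ contains a formal graph.} Let $I$ be the ideal of $\Omega[[z]]$ generated by the polynomials that vanish on $W$. It is stable under the derivation of $F^\eps$, for which the monomials $z^\alpha$ are eigenvectors with distinct eigenvalues. So the image of $I$ modulo any power of the maximal ideal is spanned by monomials. By Krull's intersection theorem, $I$ is generated by monomials. Its minimal primes are therefore generated by subsets of the variables. Since $\Omega[[z]]/I$ has dimension $e$, one of them is $(z_i:i\in A)$ with $|A|=d-e$. Let $B$ be the complement of $A$.

Modulo $\eps$, each $z_i$ depends only on $x_i$. By the formal implicit function theorem, the equations $z_A=0$ are equivalent to
\[x_A=p_A+h(s),\qquad s=x_B-p_B,\]
where $h$ has components in $\C[[\eps]][[s]]$, $h(0)=0$, and $h\equiv0$ modulo $\eps$. Every polynomial that vanishes on $W$ vanishes on this graph. Since the ideal of the graph is stable under the derivation,
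\begin{equation}\label{eq:graph}
\sum_{j\in B}F_j^\eps(p_A+h,p_B+s)\,\partial_jh_i=F_i^\eps(p_A+h,p_B+s),\qquad i\in A.
\end{equation}
If $h=0$, then $W$ contains $\{x_A=p_A\}$, and it equals this set by dimension. Suppose instead that $h=\eps^N\eta(s)+O(\eps^{N+1})$ with $N\ge1$ and $\eta\ne0$. Fix $i\in A$ with $\eta_i\ne0$. As $\eta_i(0)=0$, the series $\eta_i\in\C[[s]]$ is not constant.

\emph{Step 2: an equation for $\eta_i$.} Any $e+1$ coordinates are algebraically dependent on $W$. So $P(s,h_i)=0$ for a nonzero $P\in\Omega[s,y]$. Multiply $P(s,\eps^Ny)$ by a rational power of $\eps$ so that the least order of its coefficients is zero, and then put $\eps=0$. This shows that $\eta_i$ is algebraic over $\C(s)$.

Since $E_i$ does not involve $x_B$, we have $F_i^\eps(p_A,p_B+s)=\eps\{f_i(p_A,p_B+s)-f_i(p)\}$. Let $G(s)$ be the coefficient of $\eps^N$ in this expression. It is a polynomial of degree at most $k$. Its degree is less than $k$ if $N\ge2$, because the terms of degree $k$ inside the braces do not depend on $\eps$. Writing from now on $x_B=p_B^0+s$, the coefficient of $\eps^N$ in \eqref{eq:graph} gives
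\begin{equation}\label{eq:coh}
(D_B-\mu_i^0)\eta_i=G,\qquad D_B=\sum_{j\in B}(\lambda_jx_j+\gamma_jx_j^k)\partial_j .
\end{equation}

\emph{Step 3: $\eta_i$ is a polynomial.} The uncoupled field $E_B$ satisfies C2 and C3, by Lemmas~\ref{lem:12} and~\ref{lem:3} with $f=0$. Fix any of its equilibria and the associated field $\Hh$. By \eqref{eq:mu}, $\mu_i^0$ is not in the $\Q$-span of the eigenvalues there. By Lemma~\ref{lem:hahn} (ii) and (iii), all embeddings of $\C(x_B,\eta_i)$ in $\Hh$ over $\C(x_B)$ send $\eta_i$ to the same element, and this element is a power series. Thus $\eta_i$ is rational and is a power series at every equilibrium of $E_B$. By Lemma~\ref{lem:poly} it is a polynomial.

\emph{Step 4: contradiction.} Suppose $\eta_i$ has degree $a\ge1$ in $x_j$, with leading coefficient $P_j$. The coefficient of $x_j^{a+k-1}$ on the left of \eqref{eq:coh} is $a\gamma_jP_j$. Since $\deg G\le k$, we get $a=1$ and $P_j$ constant. Hence $\eta_i=\sum_{j\in B}c_js_j$, with $c_j\ne0$ for some $j$, and
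\[G=\sum_{j\in B}c_j\{\gamma_jx_j^k+(\lambda_j-\mu_i^0)x_j\}+\text{const}.\]
This has degree $k$. So $N=1$ and $G=f_i(p_A^0,x_B)-f_i(p^0)$. For $c_j\ne0$, the ratio of the coefficients of $x_j$ and $x_j^k$ gives
\[(\lambda_j-\mu_i^0)/\gamma_j\in\K(p_A^0).\]
But $p_A^0$ and $\mu_i^0$ are algebraic over $\K(\lambda_A,\gamma_A)$, and $j\notin A$. This contradicts a) and proves the first statement.

For the second statement, consider the ideal of complex polynomials that vanish along $x(\cdot)$. It is stable under $D$, and it is prime because $x(\cdot)$ is analytic. So its zero set is $\{x_A=p_A\}$. By d), $A$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lv}]
(i) Part b) is immediate. By the preceding proof, the smallest algebraic set containing the trajectory is invariant and equals $\{x_A=\xi_A\}$, where $A$ is the set of constant components. For $i\in A$, $F_i$ vanishes on this set and $\xi_i\ne0$. So $a_{ij}=0$ for all $j\notin A$. By strong connectivity, $A$ is empty or contains every index. In the latter case $\xi$ is an equilibrium.

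(ii) By Theorem~\ref{th:main} the systems are equivalent, so each $\wt x_j$ is an affine function of $x$. Its zero set is an invariant hyperplane. By Theorem~\ref{th:inv}, this hyperplane has the form $\{x_i=\text{const}\}$. The affine map is invertible, so after relabelling we have $\wt x_j=c_j(x_j-p_j)$ for every $j$. Such a change does not alter the graph. Moreover $F_j$ vanishes on $\{x_j=p_j\}$. So either $p_j=0$, or no edge enters $j$ and $p_j=-b_j/a_{jj}$. The formulas for $\wt b_i$ and $\wt a_{ij}$ follow by substitution.

(iii) Suppose that the derivative of $m$ vanishes in a direction $(\dot b,\dot a,\dot\xi)$ with $\dot\xi_j=0$ for $j>r$. Dots denote derivatives in this direction. Then $\dot x'=F'(x)\dot x+\dot F(x)$, where $\dot F$ is again of Lotka--Volterra form. The polynomials $y$ of Lemma~\ref{lem:field} depend polynomially on the parameters, and $y(x(t))$ consists of time derivatives of $m$. Hence $y'(x)\dot x+\dot y(x)=0$ along the solution. By Theorem~\ref{th:inv}, $\dot x=\psi(x)$ for a rational map $\psi$, and
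\begin{equation}\label{eq:psi}
D\psi=F'\psi+\dot F,\qquad\psi_1=\dots=\psi_r=0 .
\end{equation}

Take any equilibrium, with coordinates $z$ as in Lemma~\ref{lem:lin}, and put $w_i=\sum_l\psi_l\partial_lz_i$. By \eqref{eq:psi}, the commutator of $D$ and $\sum_l\psi_l\partial_l$ is $\sum_l\dot F_l\partial_l$. So $(D-\mu_i)w_i=\sum_l\dot F_l\partial_lz_i\in\C[[z]]$. By Lemma~\ref{lem:hahn} (ii), the $w_i$ are power series. The matrix $(\partial_lz_i)$ is invertible over $\C[[z]]$, so the $\psi_l$ are power series too. By Lemma~\ref{lem:poly}, $\psi$ is polynomial.

Suppose $\psi$ has degree $e\ge3$. Then its leading form commutes, as a vector field, with $F^{[2]}$. Transfer this relation to $\Omega$ by Lemma~\ref{lem:transfer}, scale the form so that the least order of its coefficients is zero, and put $\eps=0$. We obtain a nonzero homogeneous map $v$ of degree $e$ with
\[\sum_ja_{jj}x_j^2\partial_jv_i=2a_{ii}x_iv_i,\qquad i=1,\dots,d.\]
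Comparing degrees in $x_j$ shows that $v_i$ does not depend on $x_j$ for $j\ne i$. So $v_i=cx_i^e$ with $(e-2)c=0$, and $v=0$. This contradiction gives $\deg\psi\le2$.

Next, $x_i$ divides $\psi_i$. Otherwise take a monomial $x^\alpha$ of least degree in $\psi_i|_{x_i=0}$. Row $i$ of \eqref{eq:psi}, restricted to $x_i=0$, gives $\sum_{j\ne i}\alpha_jb_j=b_i$, contrary to a). Thus $\psi_i=x_i\chi_i$ with $\chi_i=\chi_i^0+\sum_j\beta_{ij}x_j$, and \eqref{eq:psi} becomes
\[D\chi_i-\sum_ja_{ij}x_j\chi_j=\dot b_i+\sum_j\dot a_{ij}x_j .\]
The coefficient of $x_j^2$ gives $\beta_{ij}=a_{ij}\kappa_j$, where $\kappa_j=\beta_{jj}/a_{jj}$. For $j\ne i$, the coefficient of $x_ix_j$ then gives
\[a_{ij}(a_{ii}-a_{ji})(\kappa_i-\kappa_j)=0 .\]
By a), $a_{ii}\ne a_{ji}$. So $\kappa$ is constant along edges. It vanishes at the measured indices, and hence everywhere by b). Thus each $\chi_j$ is constant. For $j>r$ we have $\chi_j\xi_j=\dot\xi_j=0$, and $\xi_j\ne0$ by d). Hence $\psi=0$, which gives $\dot F=0$ and $\dot\xi=0$.
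\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $M_\ell$ be the criterion $M_{\ell,n}$ with $m$ in place of $\wh m_n$. It is continuous on the compact set $\Uc_\ell\times\Theta_\ell\times\Xi_\ell$. It vanishes at $(u,\theta,\xi)$ exactly when $(m,u)$ solves the candidate system with parameter $\theta$ and initial value $\xi$. For $\ell\le\ell^*$ we have $d_\ell\le d$. So by Theorem~\ref{th:main} the zero set of $M_\ell$ is $\Ec_\ell$, and it is empty if $d_\ell<d$.

The square root of \eqref{eq:crit} is Lipschitz in $(\wh m_n,u)$ on bounded sets, uniformly over the compact parameter sets. Therefore
\[\sup\big|M_{\ell,n}^{1/2}-M_\ell^{1/2}\big|=o_P(\delta_n),\qquad\min M_{\ell^*,n}^{1/2}=o_P(\delta_n),\]
where the minimum is over the sieve and the parameter sets. With probability tending to one, it follows that $\wh\ell\le\ell^*$ and $M_{\wh\ell}(\wh u_n,\wh\theta_n,\wh\xi_n)\le4\delta_n^2$. For each $\ell\le\ell^*$ and $\eta>0$, compactness shows that $M_\ell$ is bounded away from zero on the points at distance at least $\eta$ from $\Ec_\ell$. There are finitely many $\ell$, so both convergence statements follow.

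In the Lotka--Volterra case, suppose that $\wh\ell\le\ell^*$ and $\Ec_{\wh\ell}\ne\emptyset$. By Theorem~\ref{th:lv} (ii), the graph of $\wh\ell$ contains a relabelled copy of the true graph. It has no more edges than the graph of $\ell^*$, so it equals that copy.
\end{proof}

\section{Appendix A}

The facts below are standard, and we include the short arguments. For the commutative algebra used here and above, see \cite{Ma}.

\begin{lemma}\label{lem:transfer}
Let Assumption~\ref{ass} a) hold. Let $\mathbb F$ be $\C$ or $\Omega$, and let $(\lambda^*,\gamma^*)\in\mathbb F^{2d}$ be algebraically independent over $\K$. Then some field isomorphism $\C\to\mathbb F$ fixes $\K$ and sends $(\lambda,\gamma)$ to $(\lambda^*,\gamma^*)$.

Consequently, the validity of each of {\rm C1--C3}, and of the first statement of Theorem~\ref{th:inv}, is unchanged if $(\lambda,\gamma)$ is replaced by $(\lambda^*,\gamma^*)$. It is also unchanged if $F$ is replaced by $F^\eps=E+\eps f$, where $\eps$ is the variable of $\Omega$ or a complex number transcendental over $\K(\lambda,\gamma)$.
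\end{lemma}

\begin{proof}
Both fields are algebraically closed, and their transcendence degree over $\K$ is the cardinality of the continuum. Extend the two tuples to transcendence bases, match the bases, and pass to algebraic closures. The isomorphism respects equilibria, eigenvalues, invariant algebraic sets and polynomial identities. For the last claim take $(\lambda^*,\gamma^*)=(\lambda/\eps,\gamma/\eps)$. The resulting field is $F^\eps/\eps$, and the constant factor affects none of the statements.
\end{proof}

\begin{lemma}\label{lem:val}
Assume {\rm C1}. Let $\nu$ be a valuation on a field containing $\C$, trivial on $\C$. For a vector $y$ put $\nu(y)=\min_i\nu(y_i)$. If $\nu(y)<0$, then $\nu(F(y))=k\nu(y)$.
\end{lemma}

\begin{proof}
Choose $j$ with $\nu(y_j)=\nu(y)$. The image $\bar y$ of $y/y_j$ in the residue field is nonzero, and the image of $F(y)/y_j^k$ is $F^{[k]}(\bar y)$. By the Nullstellensatz, C1 holds over every extension of $\C$. So $F^{[k]}(\bar y)\ne0$.
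\end{proof}

\begin{lemma}[Poincar\'e]\label{lem:lin}
Let $R$ be $\C$ or $\C[[\eps]]$. Consider a polynomial vector field over $R$, with derivation $D$ and an equilibrium $p\in R^d$. Suppose that the eigenvalues $\mu_i$ at $p$ lie in $R$ and that their constant terms are linearly independent over $\Q$. Then there are formal coordinates $z$ centred at $p$, with $R[[x-p]]=R[[z]]$, such that $Dz_i=\mu_iz_i$. For the field $E$, each $z_i$ depends only on $x_i$.
\end{lemma}

\begin{proof}
The differences of the eigenvalues are units, so the linear part can be diagonalised over $R$. The terms of degree $2,3,\dots$ are then removed in turn. This requires only division by $\langle\mu,\alpha\rangle-\mu_i$ with $|\alpha|\ge2$, and these are units. Since $Dz^\alpha=\langle\mu,\alpha\rangle z^\alpha$, each $z_i$ is unique up to a factor in $R$. The last claim follows from this uniqueness and the case $d=1$.
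\end{proof}

\begin{lemma}\label{lem:hahn}
Assume {\rm C2}, and let $z$ be the coordinates of Lemma~\ref{lem:lin} at an equilibrium. Order $\Q^d$ lexicographically. Let $\Hh$ be the field of Hahn series $w=\sum_{\alpha\in\Q^d}w_\alpha z^\alpha$ with complex coefficients and well-ordered support. Let $\nu(w)$ be the least exponent of $w$, and put $Dw=\sum_\alpha\langle\mu,\alpha\rangle w_\alpha z^\alpha$.
\begin{itemize}
\item[(i)] $\Hh$ is algebraically closed and contains $\C[[z]]$ and $\C(x)$, compatibly with $D$. We have $\nu(Dw)\ge\nu(w)$, and $Dw$ has no constant term.
\item[(ii)] Let $(D-\omega)w\in\C[[z]]$, where $\omega\in\C$ is one of the $\mu_i$ or lies outside their $\Q$-span. Then $w\in\C[[z]]$. In the second case $D-\omega$ is injective on $\Hh$.
\item[(iii)] Let $\Lc\subset\Hh$ be a subfield stable under $D$, and let $\Lc'$ be a finite extension of $\Lc$ with a derivation extending $D$. There are exactly $[\Lc':\Lc]$ embeddings $\Lc'\to\Hh$ that fix $\Lc$, and all of them commute with the derivations.
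\end{itemize}
\end{lemma}

\begin{proof}
A Hahn series field with algebraically closed coefficient field and divisible exponent group is algebraically closed \cite{ML}. The set $\mathbb N^d$ of nonnegative integer exponents is well ordered, and the rest of (i) follows from the definitions. For (ii), C2 gives $\langle\mu,\alpha\rangle\ne\omega$ for all $\alpha\notin\mathbb N^d$, and for all $\alpha$ in the second case. Part (iii) holds because finite extensions in characteristic zero are separable, and derivations extend uniquely to them.
\end{proof}

\begin{lemma}\label{lem:poly}
Assume {\rm C3}. Let $w$ be a vector of rational functions with $Dw=Mw+G$, where $M$ and $G$ have polynomial entries. If the components of $w$ belong to $\C[[x-p]]$ for every equilibrium $p$, then they are polynomials.
\end{lemma}

\begin{proof}
The completion of the local ring at $p$ is faithfully flat over that ring. So a rational function in $\C[[x-p]]$ has a denominator that does not vanish at $p$. Suppose that an irreducible polynomial $Q$ divides a reduced denominator of $w$, and let $e$ be the largest pole order along $Q=0$. If $Q$ did not divide $DQ$, then $Dw$ would have a pole of order $e+1$, while $Mw+G$ would not. So $\{Q=0\}$ is invariant. By C3 it contains an equilibrium, which is a contradiction.
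\end{proof}

\end{document}
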